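# A Short Proof of the Changepoint Guarantees for Sparse Dynamic Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the type-I, type-II and localization bounds of Chatterjee, Mukherjee and Sadhukhan (2025) for CUSUM changepoint estimation in multilayer stochastic block models. One envelope inequality replaces their four-case analysis, one supermartingale replaces dyadic peeling and an entrywise union bound, and one identity handles misclassified nodes. The argument also removes a factor $K^2$ from the error probabilities, where $K$ is the number of communities, and needs no upper bound on community sizes. We include a short proof of the accompanying minimax lower bound. Two of the original statements need correction: the type-I bound when the threshold exceeds every possible signal, and the constant in the lower bound. We show that a correction is necessary in each case.

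## 1 INTRODUCTION

Contact patterns, brain connectivity and legislative voting all give rise to sequences of graphs on a fixed set of nodes. When the nodes form communities, one may ask when these communities merged, split or changed their rates of interaction. Chatterjee, Mukherjee and Sadhukhan (2025), henceforth CMS, answer this by scanning CUSUM statistics of estimated block-connectivity matrices over overlapping windows. Their main theorem (CMS, Theorem 4.4) bounds the probabilities of a false alarm, a missed change and a large localization error. A minimax bound (CMS, Theorem 4.1) shows that the required signal strength is nearly optimal.

Our aim is to simplify the proof of the main theorem. The original proof, the only one we know, is long for three reasons: the maximizing window may contain the changepoint off-center or not at all, averages of many lengths must be controlled together, and misclassification perturbs both the numerators and the denominators of the block averages. Each difficulty can be settled in a few lines. The only probabilistic inequalities we quote for this are Ville's inequality and the Chernoff bound.

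## 2 CONTRIBUTIONS AND COMPARISON WITH RELATED WORKS

### 2.1 Setup

Fix, or condition on, community labels $z_1,\dots,z_n\in[K]$, and let $n_a$ be the size of community $a$. We observe symmetric adjacency matrices $A^{(1)},\dots,A^{(T)}$ with zero diagonals. The entries $A^{(t)}_{ij}$, for $i<j$ and $t\in[T]$, are independent Bernoulli variables with means $B^{(t)}_{z_iz_j}$, where

$$
B^{(t)}=B_0\ \text{ for } t\le\tau,\qquad B^{(t)}=B_1\ \text{ for } t>\tau .
$$

As in CMS, merging and splitting are covered by taking $z$ to be the common refinement of the partitions before and after $\tau$.

Let $\rho>0$ be the largest entry of $B_0$ and $B_1$, and put

$$
d=n\rho,\qquad D=\|B_0-B_1\|_F,\qquad \kappa=\tau\wedge(T-\tau).
$$

For a window length $\Lambda$, put

$$
h=\Lambda\wedge\kappa,\qquad \theta_1=\sqrt{(K/n)^3\,d/h}.
$$

### 2.2 Our Contributions

We keep the plan of CMS, which is to compare the observed and population CUSUM statistics uniformly. We replace its three technical steps.

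1. **One envelope for all windows.** CMS prove a decay estimate within a window and then distinguish four positions of the maximizing window. We show that all population CUSUM curves lie under a single tent centered at $\tau$ (Lemma A.1). Localization then takes one line.
2. **One identity for misclassification.** CMS estimate the changes in block sums and in block sizes separately. Centering at the estimated block mean removes the estimated sizes from the calculation (Lemma A.3).
3. **One supermartingale for all scales and entries.** CMS apply a maximal Bernstein inequality to each entry at each dyadic scale and sum the results. An average of hyperbolic cosines treats them all at once (Lemma A.4).

The third step also weakens the requirement on the normalized signal from $\sqrt{K\log(KL)}$ to $\sqrt{K\log(2L)}$, where $L$ is the number of windows. For the lower bound, we use independent signs in place of a rank-one perturbation. The second moment then factorizes, and no tail integration is needed.

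### 2.3 Summary of Related Theoretical Results

- The estimator, the theorems, and the separation of misclassification error from sampling error are due to CMS. The window scheme appears in Bhattacharyya et al. (2020). Bhattacharjee et al. (2020) study a least-squares estimator for dynamic block models.
- Linear decay of a single weighted CUSUM curve is classical; see Brodsky and Darkhovsky (1993) and Kokoszka and Leipus (1998). The factorization we use within one window also underlies Lemma A.3 of CMS.
- Avoiding peeling through a line-crossing argument goes back to Ville (1939); see Blackwell (1997) and Howard et al. (2020). Pinelis (1994) uses hyperbolic cosines for dimension-free martingale bounds, and Spencer (1977) uses their sum over coordinates as a potential. Bounds like Lemma A.4 are therefore known, although we prove it directly.
- The independent-sign prior is Ingster's (see Ingster and Suslina, 2003). Bhattacharyya et al. (2020, Lemma 3.1) use independent perturbations at the level of edges.

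## 3 METHODOLOGY

We recall the oracle procedure with a fixed window length $\Lambda$. This is the procedure analyzed in CMS (Section A.2).

### 3.1 Estimation of the Communities and Block-Connectivity Matrices

Let $\hat z$ be any estimate of the labels, possibly computed from the same data. Relabeling its classes changes none of the statistics' norms, so we align it optimally with $z$ and write $\mathcal M=\#\{i:\hat z_i\ne z_i\}$.

**Assumption 3.1.** There is a nonincreasing function $\mathcal P(\epsilon)=\mathcal P(\epsilon,K,n,d,T)$ such that $\mathbb P(\mathcal M>\epsilon n)\le\mathcal P(\epsilon)$ for all $\epsilon>0$.

Let $\widehat B^{(t)}_{ab}$ be the average of $A^{(t)}_{ij}$ over

$$
\widehat E_{ab}=\{(i,j): i\ne j,\ \hat z_i=a,\ \hat z_j=b\},
$$

with an empty average set to $0$. Define $E_{ab}$ and $\widetilde B^{(t)}_{ab}$ in the same way from the true labels.

### 3.2 Estimation of the Changepoint

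Let $m=\frac\Lambda3\wedge\frac\kappa2$, and let $r\ge1$ be $m$ rounded up or down (CMS use both conventions). Then

$$
h/3\le m\le h/2,\qquad r\ge h/6. \tag{1}
$$

Take windows $(T_l,T_l+\Lambda]\subseteq(0,T]$, $l\in[L]$, and the search range $S=\{r+1,\dots,\Lambda-r\}$. Fix $\delta\in[0,1]$ and write $\phi(x)=(x(1-x))^\delta$. For $l\in[L]$ and $u\in S$, define

$$
\widehat G_{l,u}=\phi\Big(\frac u\Lambda\Big)\Bigg(\frac1u\sum_{v=1}^u\widehat B^{(T_l+v)}-\frac1{\Lambda-u}\sum_{v=u+1}^{\Lambda}\widehat B^{(T_l+v)}\Bigg).
$$

Let $G_{l,u}$ be the same expression with $B$ in place of $\widehat B$. Choose $(\hat l,\hat u)$ maximizing $\|\widehat G_{l,u}\|_F$, and set $\hat\tau=T_{\hat l}+\hat u$. Given a tuning constant $C_s>0$, the procedure outputs $\hat\tau$ if

$$
\|\widehat G_{\hat l,\hat u}\|_F>\zeta:=C_s\sqrt{(K/n)^3\,\hat d/m},\qquad\text{where }\ \hat d=\frac1{nT}\sum_{t,i,j}A^{(t)}_{ij}.
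$$

Otherwise it gives no output. The windows are understood to cover the changepoint:

$$
\tau-T_{l_0}\in S\cap[h/3,\Lambda-h/3]\quad\text{for some } l_0\in[L]. \tag{2}
$$

*Remark 3.2.* CMS use (2) implicitly when they choose their index $l_0$. It is automatic when $r=\lfloor m\rfloor$ and the $T_l$ run from $0$ to $T-\Lambda$ in steps of at most $\Lambda/3$. Indeed, the offsets $\tau-T_l$ then start above $m$, end below $\Lambda-m$, and decrease in steps of at most $\Lambda-2m$, so one lies in $(m,\Lambda-m]$. Up to rounding, this is the grid of CMS, for which $L=\lceil 3T/\Lambda\rceil-2$.

## 4 MAIN RESULTS

The results are stated here and proved in Sections A and B.

### 4.1 Lower Bound

In this subsection, $\kappa\le T/2$ is a prescribed positive integer. Let $\mathcal C_{\gamma,\kappa}$ be the class of models with $\kappa\le\tau\le T-\kappa$ and $D^2\le\gamma(K/n)^3d/\kappa$. Allowing mixtures over $(B_0,B_1)$, as CMS do, does not change the worst-case risk.

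**Theorem 4.1 (Lower Bound).** *Suppose that $1\le n_a\le2n/K$ for all $a$. For $\varepsilon\in(0,1)$ and $\gamma=\varepsilon/8$,*

$$
\inf_{\hat\tau}\ \sup_{\mathcal C_{\gamma,\kappa}}\ \mathbb E|\hat\tau-\tau|\ \ge\ \Big(\frac T2-\kappa\Big)(1-\varepsilon).
$$

*For any $p\in[\gamma K/(n^2\kappa),1/2]$, the bound already holds over the models with $np\le d\le2np$ and $D^2=\gamma(K/n)^3np/\kappa$.*

For $\kappa\le T/6$, this gives the bound $\frac T3(1-\varepsilon)$ of CMS. They state that bound for all $\kappa\le T/4$. However, the constant estimator $T/2$ has error at most $T/2-\kappa$, so the factor in Theorem 4.1 is the best possible.

### 4.2 Upper Bound

**Assumption 4.2.** For some constant $\beta>0$, every $n_a\ge\beta n/K$. Also $n_a\ge2$, so that the diagonal block averages are defined.

**Assumption 4.3.** $\mathbb E\hat d=c_0d$ with $c_0\in(0,1)$.

Put $c=\beta^2/1536$. For $\Delta>0$, define

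$$
\psi(\Delta)=\Delta\min\Big\{\Delta,\frac{K\rho}{\theta_1}\Big\},\qquad
Q(\Delta)=4L\exp\Big(-\frac{c\,\psi(\Delta)}K\Big)+\mathcal P\Big(\frac{c\Delta\theta_1}{K^2}\Big).
$$

**Theorem 4.4 (Upper Bound).** *Suppose that Assumptions 3.1 and 4.2 hold, and let $w=\theta_1^{-1}D\,\phi\big(h/(3\Lambda)\big)$.*

i) *(Type-I error.) Suppose that Assumption 4.3 holds and $B_0=B_1$. With $\Delta_1=C_s\sqrt{c_0}/2$,*
$$\mathbb P(\text{output})\le Q(\Delta_1)+e^{-c_0nTd/16}.$$

ii) *(Type-II error.) Suppose that Assumption 4.3 holds and $\Delta_2=w-3C_s\sqrt{3c_0}/2>0$. Then*
$$\mathbb P(\text{no output})\le Q(\Delta_2)+e^{-c_0nTd/16}.$$

iii) *(Localization.) If $B_0\ne B_1$, then for every $\eta\in(0,1)$,*
$$\mathbb P(|\hat\tau-\tau|\ge\eta\Lambda)\le Q(\eta w/2).$$

Since $w\theta_1\le D\le K\rho$, we always have $\psi(\Delta)=\Delta^2$ in (ii) and (iii). These parts therefore imply the corresponding bounds of CMS, with their constants $(C_1,C_2,C_3,C_4)=(4,c/4,1,c/2)$ and without their prefactor $K^2$. The constants depend only on the balance constant $\beta$. Part (i) implies their type-I bound in the same way whenever $\Delta_1\theta_1\le K\rho$.

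*Remark 4.5 (The type-I bound needs a correction).* If $\Delta_1\theta_1>K\rho$, the nominal threshold exceeds every possible value of $D$. CMS state (i) with $\Delta_1^2$ in the exponent in this regime too, but that cannot hold with absolute constants.

To see this, take

$$
K=1,\quad \rho=1/n,\quad \Lambda=3,\quad \delta=0,\quad C_s^2=n^3/2,\quad T=n^{n^2},\quad \tau=\lfloor T/2\rfloor,
$$

with $B_0=B_1$ and $\mathcal P\equiv0$. Then $c_0=1-1/n$, and their bound is at most $C_1Te^{-C_2c_0n^3/8}+e^{-c_0^2nT/16}$, which tends to $0$. Now $\zeta=(\hat d/2)^{1/2}<1$ with probability tending to $1$. A window consisting of two empty graphs followed by a complete graph has $|\widehat G_{l,2}|=1$. Each of $\lfloor T/3\rfloor$ disjoint windows has this form independently, with probability at least $e^{-n}n^{-n^2/2}$. Hence the false alarm probability tends to $1$.

## 5 FUTURE DIRECTIONS

A factor $\sqrt K$, apart from logarithms and the weight $\phi$, still separates the upper and lower bounds. It reflects the typical Frobenius norm of the noise, so removing it would seem to require centering the squared statistic. It would also be useful to analyze the data-driven choice of $\Lambda$, which neither proof treats.

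---

## Supplementary Material

## A PROOFS OF THE MAIN RESULTS

Let $N_{ab}$ be the number of unordered node pairs in block $(a,b)$. It equals $n_an_b$ if $a\ne b$ and $\binom{n_a}2$ if $a=b$.

### A.1 Proof of the Lower Bound

*Proof of Theorem 4.1.* Put $\alpha=\sqrt{\gamma Kp/(n^2\kappa)}\le p$. Let $\sigma$ be a symmetric matrix whose entries $\sigma_{ab}$, $a\le b$, are independent uniform signs. Let $\mathbb P_0$ be the law under which every edge probability is $p$. Obtain the mixture $\mathbb P_1$ (resp. $\mathbb P_2$) by using the probabilities $p+\alpha\sigma_{ab}$ in the first (resp. last) $\kappa$ layers. The components have $D=K\alpha$, $p\le\rho\le2p$ and changepoint $\kappa$ (resp. $T-\kappa$), so they belong to the stated class.

Let $\sigma'$ be an independent copy of $\sigma$. Computing the second moment of the likelihood ratio edge by edge gives, for $i=1,2$,

$$
1+\chi^2(\mathbb P_i,\mathbb P_0)=\prod_{a\le b}\mathbb E\Big(1+\frac{\alpha^2\sigma_{ab}\sigma'_{ab}}{p(1-p)}\Big)^{\kappa N_{ab}}
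\le\Big(\cosh\frac{8\gamma}K\Big)^{K^2}\le e^{\varepsilon^2/2}\le1+\varepsilon^2 .
$$

Here we used $1+x\le e^x$, $N_{ab}\le4n^2/K^2$, $p\le1/2$ and $\cosh x\le e^{x^2/2}$. Since $d_{\rm TV}\le\frac12\sqrt{\chi^2}$, the triangle inequality gives $d_{\rm TV}(\mathbb P_1,\mathbb P_2)\le\varepsilon$. Integrating $|\hat\tau-\kappa|+|\hat\tau-(T-\kappa)|\ge T-2\kappa$ against $\mathbb P_1\wedge\mathbb P_2$ shows that the two mixture risks sum to at least $(T-2\kappa)(1-\varepsilon)$. Some component therefore has at least half this risk. ∎

### A.2 Proof of the Upper Bound

Define the peak height and the uniform error by

$$
H=\max_{l\in[L],\,u\in S}\|G_{l,u}\|_F,\qquad R=\max_{l\in[L],\,u\in S}\|\widehat G_{l,u}-G_{l,u}\|_F .
$$

**Lemma A.1.** *We have $H\ge w\theta_1$, and for all $l\in[L]$ and $u\in S$,*

$$
\|G_{l,u}\|_F\le H\Big(1-\frac{|T_l+u-\tau|}{\Lambda}\Big)_+ .
$$

**Proposition A.2.** *Under Assumptions 3.1 and 4.2, $\mathbb P(R\ge\Delta\theta_1)\le Q(\Delta)$ for every $\Delta>0$.*

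These are proved in Sections B and A.3, respectively.

*Proof of Theorem 4.4.* A sum $Y$ of independent Bernoulli variables with $\mathbb EY=\mu$ satisfies $\mathbb P(Y\le\mu/2)\le e^{-\mu/8}$ and $\mathbb P(Y\ge2\mu)\le e^{-\mu/3}$ (Mitzenmacher and Upfal, 2017, Theorems 4.4 and 4.5). Apply this to the total edge count $Y=nT\hat d/2$. Under Assumption 4.3, each of the events $\{\hat d>c_0d/2\}$ and $\{\hat d<2c_0d\}$ fails with probability at most $e^{-c_0nTd/16}$. Also, by (1),

$$
C_s\theta_1\sqrt{2\hat d/d}\ \le\ \zeta\ \le\ C_s\theta_1\sqrt{3\hat d/d}.
$$

(i) Here every $G_{l,u}$ vanishes. If $\hat d>c_0d/2$, an output forces $R>\zeta\ge\Delta_1\theta_1$.

(ii) If $\hat d<2c_0d$ and there is no output, then

$$
w\theta_1-R\le H-R\le\|\widehat G_{\hat l,\hat u}\|_F\le\zeta\le C_s\sqrt{6c_0}\,\theta_1 .
$$

Since $\sqrt6<3\sqrt3/2$, this forces $R\ge\Delta_2\theta_1$.

(iii) If $|\hat\tau-\tau|\ge\eta\Lambda$, then Lemma A.1 gives

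$$
H-R\le\|\widehat G_{\hat l,\hat u}\|_F\le(1-\eta)H+R,
$$

which forces $R\ge\eta H/2\ge\eta w\theta_1/2$.

Proposition A.2 now gives all three bounds. ∎

### A.3 Proof of Proposition A.2

Assumption 4.2 gives

$$
|E_{ab}|\ge N_{ab}\ge \frac{n_an_b}4\ge N:=\frac{\beta^2n^2}{4K^2}.
$$

We use two lemmas, both proved in Section B.

**Lemma A.3.** *For every realization of the data and every $t$, $\ \|\widehat B^{(t)}-\widetilde B^{(t)}\|_F\le4n\mathcal M/N$.*

**Lemma A.4.** *Fix distinct layers $t_1,\dots,t_\Lambda$, and let $X_u=\sum_{v\le u}\big(\widetilde B^{(t_v)}-B^{(t_v)}\big)$. For every $s>0$,*

$$
\mathbb P\big(\|X_u\|_F\ge uKs\ \text{ for some } r\le u\le\Lambda\big)\le2\exp\Big(-\frac{rNs}4\min\Big\{\frac s\rho,1\Big\}\Big).
$$

*Proof of Proposition A.2.* Since $\phi\le1$, $R$ is at most twice the largest norm of an average of $\widehat B^{(t)}-B^{(t)}$ over an initial or final segment of a window, of length at least $r$. Write $\widehat B-B=(\widehat B-\widetilde B)+(\widetilde B-B)$.

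Outside an event of probability at most $\mathcal P(c\Delta\theta_1/K^2)$, Lemma A.3 bounds every average of the first term by $16c\Delta\theta_1/\beta^2<\Delta\theta_1/4$.

For the second term, apply Lemma A.4 with $s=\Delta\theta_1/(4K)$ to each window, read forwards and backwards. By (1), $rN\theta_1^2\ge\beta^2K\rho/24$, so

$$
\frac{rNs}4\min\Big\{\frac s\rho,1\Big\}\ge\frac{rN\theta_1^2}{64K^2\rho}\,\psi(\Delta)\ge\frac{c\,\psi(\Delta)}K .
$$

Thus all these averages have norm below $\Delta\theta_1/4$, outside an event of probability at most $4Le^{-c\psi(\Delta)/K}$. Outside both events, $R<\Delta\theta_1$. ∎

## B PROOFS OF THE LEMMAS

*Proof of Lemma A.1.* Put $x=u/\Lambda$ and $y=y_l=(\tau-T_l)/\Lambda$. If $y\notin(0,1)$, then $B^{(t)}$ is constant on the window and $G_{l,u}=0$. Otherwise, by time reversal, it suffices to compute $G_{l,u}$ for $x\ge y$. The two averages then differ by $(y/x)(B_0-B_1)$, so

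$$
\|G_{l,u}\|_F=D\phi(x)\frac yx=D\phi(y)\Big(\frac yx\Big)^{1-\delta}\Big(\frac{1-x}{1-y}\Big)^{\delta}\le D\phi(y)\,(1-|x-y|),
$$

because both ratios are at most $1-(x-y)$. Equality holds at $x=y$. Hence $D\phi(y_l)\le H$ whenever $\tau-T_l\in S$, and (2) gives $H\ge D\phi(y_{l_0})\ge w\theta_1$.

An integer outside $S$ is at least as far from $\Lambda/2$ as any integer in $S$. So the remaining windows with $y_l\in(0,1)$ also satisfy $D\phi(y_l)\le D\phi(y_{l_0})\le H$. ∎

*Proof of Lemma A.3.* Suppress $t$. We have

$$
|E_{ab}|\,(\widetilde B_{ab}-\widehat B_{ab})=\sum_{(i,j)\in E_{ab}}(A_{ij}-\widehat B_{ab})-\sum_{(i,j)\in\widehat E_{ab}}(A_{ij}-\widehat B_{ab}),
$$

since the last sum is zero. Common terms cancel and the others lie in $[-1,1]$. Therefore

$$
\|\widetilde B-\widehat B\|_F\le\sum_{a,b}|\widetilde B_{ab}-\widehat B_{ab}|\le\frac1N\sum_{a,b}|E_{ab}\,\triangle\,\widehat E_{ab}|.
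$$

The last sum counts an ordered pair twice if it has a misclassified endpoint, and otherwise not at all. There are at most $2n\mathcal M$ such pairs. ∎

*Proof of Lemma A.4.* If $A$ is Bernoulli with mean $p\le\rho$ and $|y|\le1$, then $\mathbb Ee^{y(A-p)}\le e^{p(e^y-1-y)}\le e^{\rho y^2}$. Each entry $\xi$ of $\widetilde B^{(t)}-B^{(t)}$ is an average of at least $N$ independent variables of the form $A-p$. With $\lambda=\frac N2\min\{s/\rho,1\}$, it follows that

$$
\mathbb Ee^{\pm\lambda\xi}\le e^{\rho\lambda^2/N}\le e^{\lambda s/2}.
$$

Since the layers are independent,

$$
W_u=e^{-u\lambda s/2}\,\frac1{K^2}\sum_{a,b}\cosh\big(\lambda(X_u)_{ab}\big)
$$

is a nonnegative supermartingale with $W_0=1$. The function $x\mapsto\cosh\sqrt x=\sum_k x^k/(2k)!$ is convex on $[0,\infty)$. So if $\|X_u\|_F\ge uKs$ for some $u\ge r$, then

$$
W_u\ge e^{-u\lambda s/2}\cosh\big(\lambda\|X_u\|_F/K\big)\ge\tfrac12e^{r\lambda s/2}.
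$$

Ville's inequality states that $\mathbb P(\max_uW_u\ge x)\le1/x$ for all $x>0$ and every nonnegative supermartingale with $W_0=1$. The event in question thus has probability at most $2e^{-r\lambda s/2}$, as claimed. ∎
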